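# Exact MAP Estimation and Sampling in Markov Random Fields Whenever Mean Field Is Accurate

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic programming relaxation of the MAP problem is exact, while its counterpart for the log-partition function, mean field, is approximate. Both are non-convex. We show that the computational cost of this non-convexity is bounded in terms of the approximation error. Let $g$ be the largest error that mean field makes on a given interaction matrix, over all label sets and node potentials. On every graph, with weights of logarithmic bit length, time $\exp((1+g)^5\,\mathrm{polylog}\,n)$ suffices to solve the mean field problem globally, to sample, and to approximate the partition function. Applied at low temperature, the same bound gives an exact MAP labeling. For bipartite graphs we determine $g$ up to polylogarithmic factors and reduce the exponent 5 to 1, which is optimal under the exponential time hypothesis. It follows that excluding any fixed sign pattern from a complete bipartite spin glass makes inference quasi-polynomial.

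## 1. Introduction

Two basic tasks for a Markov random field are to find the maximum a posteriori (MAP) labeling and to compute the partition function. Both can be approached by optimizing over product distributions. Ravikumar and Lafferty (2006) showed that for the first task this gives a quadratic program with no relaxation gap, which they identified as the MAP analogue of mean field. The program is useful only if its global optimum can be found. Their convex substitute, obtained by a diagonal shift, has an additive error, and Kumar et al. (2009) showed that it is dominated by the linear relaxation.

Later work gives sufficient conditions in terms of the spectrum of the interaction matrix. The mean field error has been bounded by means of the Frobenius norm (Basak & Mukherjee, 2017; Jain et al., 2019; Augeri, 2021), and by means of Schatten norms and the rank (Eldan, 2020). Jain et al. (2019) also give subexponential additive approximations of the log-partition function. Koehler et al. (2022) sample in time exponential in the number of positive outlying eigenvalues and in the total size of the negative ones. Exact optimization is polynomial for fixed rank (Allemand et al., 2001; Hladík et al., 2021), while low threshold rank yields approximation schemes (Barak et al., 2011). These conditions fail for matrices of high rank at low temperature, although mean field may remain accurate there. They leave open whether there are matrices for which mean field is always accurate and yet intractable.

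In this paper we show that there are none, up to quasi-polynomial time. Our algorithm assumes only a bound on the worst-case error of mean field for the given matrix. It places no restriction on the graph, the rank or the signs of the weights. The link between accuracy and computation is a spectral quantity maximized over diagonal rescalings, and the rescalings we use are the convexifying diagonals of the quadratic relaxation. For bipartite models, which include restricted and deep Boltzmann machines, this quantity determines the worst-case error of each individual matrix up to polylogarithmic factors.

Section 2 fixes notation. Section 3 gives the algorithm for arbitrary graphs, and Section 4 proves the sharp results for bipartite graphs. Sections 5 and 6 contain examples and conclusions.

## 2. Notation and Background

Each node $s\in\{1,\dots,n\}$ has a finite label set $\mathcal X_s\subset[-1,1]$ and a potential $\theta_s:\mathcal X_s\to\mathbb R$. The interaction matrix $J$ is symmetric with zero diagonal. The model is

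$$p(x)=\exp(e(x)-\Psi),\qquad e(x)=\sum_s\theta_s(x_s)+\tfrac12x^\top Jx .$$

Every binary pairwise model has this form. The MAP problem is to maximize $e$.

Write $\mathrm{Ent}$ for entropy. For $m_s$ in the convex hull of $\mathcal X_s$, let $\psi_s(m_s)$ be the maximum of $\mathbb E_q\theta_s+\mathrm{Ent}(q)$ over distributions $q$ on $\mathcal X_s$ with mean $m_s$. Since labels have variance at most one, $\psi_s(m_s)+m_s^2/2$ is concave. The mean field problem is

$$\Psi_{\rm MF}=\max_m F(m),\qquad F(m)=\sum_s\psi_s(m_s)+\tfrac12m^\top Jm ,$$

and $\Psi_{\rm MF}\le\Psi$. Omitting the entropy gives the quadratic relaxation of the MAP problem.

The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, $|\cdot|$ for the entrywise absolute value, and $\circ$ for the entrywise product.

Throughout, $L\ge2$ is an integer with $n\le2^L$ and $|J_{st}|\le 2^L$. In statements about algorithms we also assume that labels, potentials and weights are multiples of $2^{-L}$ of magnitude at most $2^L$. The case of interest is $L=O(\log n)$. An error is *negligible* if it can be brought below any fixed power of $2^{-L}$ by adjusting constants.

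For such inputs, $\psi_s$ can be evaluated with negligible error in time $2^{O(L)}$, and

$$|\psi_s(a)-\psi_s(b)|\le2^{O(L)}|a-b|^{1/2}. \tag{1}$$

Indeed, the mean can be moved from $a$ to $b$ by transferring mass at most $2^L|a-b|$ to an extreme label.

### 2.1. Two Parameters of an Interaction Matrix

The *worst-case mean field error* is

$$g(J)=\sup\,(\Psi-\Psi_{\rm MF}),$$

where the supremum is over all label sets and potentials. Fixing a node to one label, or raising the temperature, gives another model in this family. The supremum is essential to our question. For a single model with a unique MAP labeling, the error tends to zero with the temperature, however hard that labeling is to find.

The second parameter is

$$\rho(J)=\max\{\|UJU\|_F:\ U\text{ diagonal},\ 0\le U_{ss}\le1,\ UJU\preceq I\}.$$

The $2\times2$ minors of $I-UJU$ show that $\rho(J)\le n$.

## 3. Inference on Arbitrary Graphs

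We first show that accuracy of mean field constrains every rescaling of $J$.

**Theorem 3.1.** *Every interaction matrix satisfies $\rho(J)\le C(1+g(J))$. If its graph is bipartite, then $\rho(J)^2\le8g(J)$.*

*Proof.* Let $N=UJU$ attain $\rho=\rho(J)$, and discard nodes with $U_{ss}=0$. Take labels $\pm U_{ss}$ and zero potentials. For $\xi\in[-1,1]^n$,

$$F(U\xi)\le n\log2-\tfrac12\|\xi\|^2+\tfrac12\xi^\top N\xi\le n\log2 .$$

Hence $g(J)\ge\log\mathbb E\exp X$, where $X=\frac12\epsilon^\top N\epsilon$ for uniform signs $\epsilon$.

The variable $X$ has mean zero and variance $v^2=\rho^2/2$. By hypercontractivity (Bonami, 1970), $\mathbb EX^4\le81v^4$. Hölder's inequality gives $\mathbb E\max(X,0)\ge v/18$, and the Paley–Zygmund inequality gives $\Pr(X\ge v/36)\ge1/1296$. Thus $g(J)\ge v/36-\log1296$.

In the bipartite case $X=\epsilon^\top M\epsilon'$, with $\|M\|\le1$ and $\|M\|_F^2=\rho^2/2$. Let $r_j\le1$ be the column norms of $M$. Average over $\epsilon'$, then use Jensen's inequality and $\log\cosh u\ge u^2/2-u^4/12$ to obtain

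$$g(J)\ge\sum_j\mathbb E\log\cosh(M^\top\epsilon)_j\ge\sum_j\Big(\frac{r_j^2}2-\frac{r_j^4}4\Big)\ge\frac{\rho^2}8 .\qquad\square$$

### 3.1. Convexifying Diagonals and Sampling

We use the following published result in its semidefinite dual form.

**Lemma 3.2** (Nemirovski et al., 1999). *Let $B$ be a symmetric $n\times n$ matrix with $\xi^\top B\xi\le R$ for all $\xi\in[-1,1]^n$. Then $B\preceq\operatorname{diag}(d)$ for some $d\ge0$ with $\sum_sd_s\le CR\log(2n)$.*

A diagonal of this kind supplies probabilities for importance sampling. For a vector $z$ and a probability vector $q$ that is positive on the support of $z$, put

$$\sigma_s(z,q)=\Big(\sum_{t:\,z_t\ne0}J_{st}^2z_t^2/q_t\Big)^{1/2}.$$

**Lemma 3.3.** *Suppose $w,d\ge0$ and $\operatorname{diag}(w)J\operatorname{diag}(w)\preceq\operatorname{diag}(d)$. Then for some $q$,*

$$w^\top|J|w\le\sum_sw_s\sigma_s(w,q)\le\rho(J)\Big(\sum_sd_s+\|w\|^2\Big).$$

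*Proof.* Restrict to the support of $w$. Put $d'_s=d_s+w_s^2$, $\Delta=\sum d'_s$, $q=d'/\Delta$ and $U_{ss}=w_s/\sqrt{d'_s}$. Then $U$ is feasible in the definition of $\rho$, so

$$\sum_sw_s^2\sigma_s^2/q_s=\Delta^2\|UJU\|_F^2\le\Delta^2\rho(J)^2 .$$

Both claims now follow from the Cauchy–Schwarz inequality. $\square$

The next lemma combines exhaustive sampling, as in Arora et al. (1999), with the median of means.

**Lemma 3.4.** *Given $J$ and an integer $k\ge1$, one can list $\exp(O(kL^2))$ vectors, with entries of magnitude $2^{O(L)}$, that have the following property. For every $z\in[-2,2]^n$ and every $q$, some listed vector $v$ satisfies*

$$|v_s-(Jz)_s|\le3\sigma_s(z,q)/\sqrt k+\text{negligible}\qquad\text{for all }s .$$

*Proof.* Let $q'$ be the average of $q$ and the uniform distribution. For $t\sim q'$, the variable $J_{st}z_t/q'_t$ has mean $(Jz)_s$ and variance at most $2\sigma_s^2$. An average of $k$ samples has error at most $3\sigma_s/\sqrt k$ with probability at least $7/9$. The coordinatewise median of $O(L)$ independent averages therefore succeeds for all $s$ with positive probability.

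Each sample is described by $t$ and the coefficient $z_t/q'_t\in[-4n,4n]$, which we round to $O(L)$ bits. List the medians arising from all such descriptions. $\square$

### 3.2. A Descent Procedure

**Theorem 3.5.** *Given $\rho\ge\max(1,\rho(J))$, a deterministic algorithm finds $m$ with $F(m)\ge\Psi_{\rm MF}-2$ in time $\exp(\rho^5L^{O(1)})$.*

The proof describes a descent procedure that reads a short string of advice, which may depend on the optimum. The algorithm tries every string and returns the best point visited.

The main difficulty is that a sample gives accurate estimates only on nodes specified before it is drawn. We handle this by growing the step gradually while shrinking a set of candidate nodes. The removal of nodes of large degree follows an idea of Kleitman and Winston (1982).

*Proof.* We may assume $\rho\le n$.

*The potential.* Fix a maximizer $m^*$ of $F$. For the current point $m$, put $z=m^*-m$ and

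$$\delta=F(m^*)-F(m),\qquad D=\delta+\tfrac12z^\top Jz,\qquad\Phi(m)=\delta+2D .$$

Expanding $F$ gives $D=\sum_sD_s$, where $D_s=\psi_s(m^*_s)-\psi_s(m_s)+(Jm^*)_sz_s$. Since $J_{ss}=0$, the value $m^*_s$ maximizes $a\mapsto\psi_s(a)+(Jm^*)_sa$. Strong concavity then gives $D_s\ge z_s^2/2$. In particular $\delta\le\Phi$ and $\|z\|^2\le\Phi$.

We start at any labeling, where $\Phi\le2^{O(L)}$, and show how to decrease $\Phi$ as long as $\Phi\ge1$.

*Interactions along $z$.* For $\xi\in\{\pm1\}^n$, consider the two feasible points $\frac12(m+m^*\pm\xi\circ z)$. In coordinate $s$ one equals $m_s$ and the other equals $m_s^*$. So the average of $F$ over them is a constant plus $\frac18(\xi\circ z)^\top J(\xi\circ z)$. This average is at most $F(m^*)$, and it equals $F(m^*)-\delta/2$ at $\xi=\mathbf 1$. Hence

$$(\xi\circ z)^\top J(\xi\circ z)\le z^\top Jz+4\delta\le2\Phi .$$

By multilinearity this holds on all of $[-1,1]^n$. Write $y=|z|$ and $\langle u,v\rangle=u^\top|J|v$. Lemmas 3.2 and 3.3 give

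$$\langle y,y\rangle\le P\Phi,\qquad P=C\rho L. \tag{2}$$

*Gains.* Moving coordinate $s$ by $a$ decreases $\Phi$ by

$$\gamma_s(a)=3\big[\psi_s(m_s+a)-\psi_s(m_s)+a(Jm)_s\big]+2a(Jz)_s .$$

We set $\gamma_s(a)=-\infty$ for an infeasible move. This function is concave and vanishes at zero. Only its last term is unknown to the procedure. For a simultaneous move $b$,

$$\Phi(m+b)=\Phi(m)-\sum_s\gamma_s(b_s)-\tfrac12b^\top Jb. \tag{3}$$

Taking $b=z$ shows that $\sum_s\gamma_s(z_s)=2\delta+D\ge\Phi/2$.

Call $s$ *good* if $\gamma_s(z_s)$ is at least both $\Phi/(8n)$ and $y_s(|J|y)_s/(8P)$. By (2), the good nodes have total gain at least $\Phi/4$. For a good node, (1) gives $y_s\ge2^{-O(L)}$, and also

$$\gamma_s(z_s)=3D_s-z_s(Jz)_s\le(2+P)\Phi .$$

The good nodes therefore fall into $O(L^2)$ classes according to the sign of $z_s$ and the powers of two $h,\tau$ with $h\le y_s<2h$ and $2\tau\le\gamma_s(z_s)<4\tau$.

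Choose a class $A$ with $T:=\tau|A|\ge\Phi/(CL^2)$, and let $a=\pm h$ have the sign of that class. By concavity, and for a suitable $Q=C\rho L^3$,

$$\gamma_s(a)\ge\tau\ \text{ and }\ h(|J|y)_s\le Q\tau\quad(s\in A),\qquad\langle y,y\rangle\le QT,\qquad\Phi\le QT. \tag{4}$$

The advice specifies $a$, $\tau$ and $|A|$, but not $A$.

*Finding a direction.* Let $r=CL$ be an integer and put $\varepsilon=1/(16r)$. We run at most $r$ rounds, maintaining a node set $S$ and a number $\lambda\le1$. With $u=\lambda h\mathbf 1_S$ and $w=u+y$, each round begins with

$$\lambda|S|\le|A|,\qquad\langle w,w\rangle\le17QT/\varepsilon. \tag{5}$$

Initially $S$ contains every node and $\lambda=2^{1-r}$. Then (5) follows from (4) if the constant in $r$ is large enough.

Condition (5) implies $\|u\|^2\le h^2|A|\le\|y\|^2$, so $\|w\|^2\le4QT$. Apply Lemma 3.3 with the diagonally dominant choice $d_s=w_s(|J|w)_s$. This gives $q$ with $\sum_sw_s\sigma_s(w,q)\le21\rho QT/\varepsilon$.

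Now apply Lemma 3.4 to $J$ and to $|J|$, with $k=\lceil(126\rho Q/\varepsilon^2)^2\rceil$. Since $y\le w$, advice of $O(kL^2)$ bits provides estimates of $(Jz)_s$ and $(|J|y)_s$ with errors at most $\Delta_s$, where

$$\sum_sw_s\Delta_s\le\varepsilon T. \tag{6}$$

We can thus estimate $\gamma_s(a)$ within $2h\Delta_s$, absorbing numerical errors into $\Delta_s$. The round consists of two deletions.

1. Delete $s$ if its estimated gain is below $\tau/2$, or if its estimate of $h(|J|y)_s$ exceeds $2Q\tau$. Call the remaining set $S'$, and put $u'=\lambda h\mathbf 1_{S'}$. A node of $A$ is deleted only if $h\Delta_s>\tau/4$, so by (6) at most $4\varepsilon|A|$ of them are lost. Moreover,
$$\langle u',y\rangle\le2Q\tau\lambda|S'|+\varepsilon T\le3QT .$$

2. Delete $s$ if $h(|J|u')_s>Q\tau/\varepsilon$. Call the remaining set $S''$, and put $u''=\lambda h\mathbf 1_{S''}$. By the preceding inequality, at most $3\varepsilon|A|$ nodes of $A$ are lost. Moreover,
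$$\langle u'',u''\rangle\le\langle u'',u'\rangle\le QT/\varepsilon .$$

Stop if $\lambda|S''|\ge|A|/2$. Otherwise replace $S$ by $S''$ and double $\lambda$. This preserves (5), since

$$\langle2u''+y,2u''+y\rangle\le4QT/\varepsilon+12QT+QT .$$

All rounds together lose fewer than $|A|/2$ nodes of $A$. We therefore stop at the latest when $\lambda=1$.

*The step.* At termination, (6) gives

$$\lambda\sum_{s\in S''}\gamma_s(a)\ge T/4-2\varepsilon T\ge T/8 .$$

Let $\eta$ be a power of two between $\varepsilon/(16Q)$ and $\varepsilon/(8Q)$, and move by $b=\eta\lambda a\mathbf 1_{S''}$. By (3) and concavity,

$$\Phi(m+b)\le\Phi-\frac{\eta T}8+\frac{\eta^2QT}{2\varepsilon}\le\Phi-\frac{\eta T}{16}\le\Big(1-\frac c{\rho L^6}\Big)\Phi .$$

After $O(\rho L^7)$ steps we have $\delta\le\Phi<1$. Each step reads $O(rkL^2)=O(\rho^4L^{13})$ bits, so the whole string has length $O(\rho^5L^{20})$. All iterates are feasible and have coordinates of $O(L)$ bits. Trying every string proves the theorem. $\square$

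### 3.3. Exact MAP Estimation and Sampling

Combining Theorems 3.1 and 3.5 gives our main result.

**Theorem 3.6.** *Let $G\ge1$ be given, and put $\mathcal T=\exp(G^5L^{O(1)})$.*

*(a) If $g(J)\le G$, then $\Psi_{\rm MF}$ can be attained within $2$ in time $\mathcal T$. In randomized time $\mathcal T\cdot\mathrm{poly}(1/\varepsilon)$, one can sample from $p$ within total variation $\varepsilon$ and estimate $e^\Psi$ within a factor $1+\varepsilon$.*

*(b) If the energy is integer valued and $g(\beta J)\le G$ for $\beta=4nL$, then an exact MAP labeling can be found deterministically in time $\mathcal T$. It is enough here that $\rho(\beta J)\le G$.*

*Proof.* The first claim is immediate. For (b), apply Theorem 3.5 to the energy $\beta e$. Every distribution on labelings has entropy at most $2nL$. So the resulting product distribution has expected energy at least

$$\max e-(2+2nL)/\beta>\max e-1 .$$

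Rounding one node at a time by conditional expectations does not decrease the expected energy (Ravikumar & Lafferty, 2006, proof of Theorem 3.2). It therefore ends at a MAP labeling.

For sampling we use the tree walk of Sinclair and Jerrum (1989). The vertices of the tree are the partial labelings $v=(x_1,\dots,x_l)$. Let $Z(v)$ be the sum of $\exp e(x)$ over the completions of $v$. Each conditioned model has interaction matrix $J$, so we can compute $\hat Z(v)\in[Z(v)/R,Z(v)]$ with $R=e^{G+3}$. At leaves use $Z(v)$ itself.

Give the edge above $v$ the weight $\hat Z(v)$, and run the lazy weighted random walk from the root. The subtree at $v$ has total weighted degree at most $2nZ(v)\le2nR\hat Z(v)$. Any vertex set that avoids the root is covered by the subtrees at its topmost vertices. Hence the conductance is at least $1/(4nR)$. The root has stationary mass at least $1/(2nR)$, so the walk mixes in $\mathrm{poly}(n,R,\log(1/\varepsilon))$ steps.

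The leaves have total stationary mass at least $1/(2n)$, and their conditional law is $p$. Repeating the walk until it ends at a leaf gives the sampler. Estimating successive conditional marginals then gives $e^\Psi$ (Jerrum et al., 1986). $\square$

## 4. Bipartite Models

Let the two sides have labelings $x$ and $y$, with energy $\theta(x)+\theta(y)+x^\top Wy$. Write $g(W)$ for the worst-case error. In this case $\rho(J)^2/2$ equals

$$\kappa(W)=\max\{\|UWU'\|_F^2:\ \|UWU'\|\le1\},$$

where $U,U'$ are diagonal with entries in $[0,1]$.

**Theorem 4.1.** *Every real matrix $W$ satisfies*

$$\tfrac14\,\kappa(W)\le g(W)\le C\,(1+\kappa(W))\,L^7 .$$

*For bipartite models, the sampling, partition function and exact MAP conclusions of Theorem 3.6 hold with $\mathcal T=\exp(GL^{O(1)})$, under the same hypotheses on $g$, by randomized algorithms.*

The lower bound is Theorem 3.1. For the upper bound we cover the local fields by a short list. Covering the set of all gradients is the approach of Chatterjee and Dembo (2016) and Austin (2019). Here we cover only the fields of typical labelings, refining the list alternately on the two sides.

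For a field $b$ on the right side, define

$$\pi_b(y)=\exp(\theta(y)+b^\top y-\Lambda(b)),\qquad\Lambda(b)=\sum_j\Lambda_j(b_j),$$

where $\Lambda$ is the log-normalizer. Then $|\Lambda_j'|\le1$ and $0\le\Lambda_j''\le1$. Define $\pi_a$ on the left in the same way, so that $p(\cdot\mid x)=\pi_{W^\top x}$ and $p(\cdot\mid y)=\pi_{Wy}$. The *loss* of a finite list $\mathcal C$ of right fields is

$$\alpha(\mathcal C)=\mathbb E_{x\sim p}\min_{b\in\mathcal C}\mathrm{KL}(\pi_b\,\|\,\pi_{W^\top x}),$$

and symmetrically for left fields. Let $\mathcal I$ be the mutual information of $x$ and $y$ under $p$. Fix any $\bar\kappa\ge1+\kappa(W)$.

**Lemma 4.2.** *Let $\mathcal C$ be a list of right fields with loss $\alpha$, and let $\mu_b$ be the mean of $\pi_b$. For some $b\in\mathcal C$, the product $\pi_{W\mu_b}\otimes\pi_b$ has mean field value at least $\Psi-\alpha-\log|\mathcal C|$. Moreover,*

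$$\mathcal I\le\log|\mathcal C|+CL(\alpha+1). \tag{7}$$

*Proof.* Let $F_b$ be the value of that product. Since $p(x)=\exp(\theta(x)+\Lambda(W^\top x)-\Psi)$, direct summation gives

$$\mathbb E_x\exp\big(-\mathrm{KL}(\pi_b\|\pi_{W^\top x})\big)=e^{F_b-\Psi}.$$

Summing over $b$ and applying Jensen's inequality gives $\sum_be^{F_b-\Psi}\ge e^{-\alpha}$. This proves the first claim.

For (7) we follow the covering argument of Yang and Barron (1999). At node $j$, let $r_j$ be the average of the node distributions with integer fields in $[-2^{2L},2^{2L}]$. Let $q_b$ be the product with factors $(1-1/n)\pi_{b,j}+r_j/n$. Each factor of $\pi_{W^\top x}$ has density at most $2^{O(L)}$ relative to the corresponding factor of $q_b$.

The inequality $u\log u-u+1\le C(1+\log_+u)(\sqrt u-1)^2$ bounds the divergence between these factors by $CL$ times their squared Hellinger distance. Squared Hellinger distance is at most the divergence in either order. The triangle inequality therefore gives

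$$\mathrm{KL}(\pi_{W^\top x}\|q_b)\le CL\big(\mathrm{KL}(\pi_b\|\pi_{W^\top x})+1\big).$$

Finally, $\mathcal I$ is at most the expected divergence of $\pi_{W^\top x}$ from the uniform mixture of the $q_b$. $\square$

### 4.1. A Diagonal Certificate for Convex Losses

The next lemma extends Lemma 3.3 to separable convex losses. Its minimax step is in the style of Pietsch factorization.

**Lemma 4.3.** *Let $M=\operatorname{diag}(w)W$ with $0\le w_i\le1$. Let $\Gamma(u)=\sum_j\Gamma_j(u_j)$, where each $\Gamma_j$ is even, convex and $1$-Lipschitz, with $0\le\Gamma_j(u)\le u^2/2$. Suppose that $R>0$ and*

$$\Gamma(M^\top\xi)\le\|\xi\|^2+R\qquad\text{whenever all }|\xi_i|\le1 .$$

*Then there are $d_i\ge1$ with $\sum_i(d_i-1)\le CLR$ such that the numbers $\sigma_j=(\sum_iM_{ij}^2/d_i)^{1/2}$ satisfy*

$$\Gamma(\omega\sigma)\le R,\qquad\omega=c\sqrt{R/(\bar\kappa L)} .$$

*Proof.* Let $\Gamma^*$ be the convex conjugate of $\Gamma$, and let $K=\{v\ge0:\Gamma^*(v)\le R\}$. This set is compact and convex, and $\|v\|^2\le2R$ on it. For $v\in K$ and vectors $\xi,\xi'$ with entries in $[-1,1]$, Fenchel's inequality gives

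$$\xi^\top M\operatorname{diag}(v)\xi'-\|\xi\|^2\le2R .$$

Lemma 3.2 bounds this quadratic form by a nonnegative diagonal $(\delta,\delta')$ of trace at most $CLR$. Put $d_i=1+\delta_i$ and $d'_j=\delta'_j+v_j^2$, omitting indices with $d'_j=0$. The matrix

$$\operatorname{diag}(w/\sqrt d)\,W\operatorname{diag}(v/\sqrt{d'})$$

has norm at most $2$, and both scalings have entries in $[0,1]$. Its squared Frobenius norm is therefore at most $4\bar\kappa$. By the Cauchy–Schwarz inequality,

$$v^\top\sigma\le\Big(4\bar\kappa\sum_jd'_j\Big)^{1/2}\le R/\omega .$$

The left side is linear in $v$ and convex in $d$. By the minimax theorem, one admissible $d$ works for every $v\in K$.

If $v\ge0$ and $R<\Gamma^*(v)<\infty$, then $Rv/\Gamma^*(v)\in K$, so $\omega v^\top\sigma\le\Gamma^*(v)$. Hence $\Gamma(\omega\sigma)=\sup_{v\ge0}(\omega v^\top\sigma-\Gamma^*(v))\le R$. $\square$

### 4.2. Refining a List

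**Lemma 4.4.** *From a list $\mathcal C$ of left fields with loss $\alpha$, one can construct a random list $\mathcal C'$ of right fields with*

$$\log|\mathcal C'|\le\log|\mathcal C|+C\bar\kappa L^6,\qquad\mathbb E\,\alpha(\mathcal C')\le\alpha/2+C\log|\mathcal C|+C\bar\kappa L^6 .$$

*Proof.* Put $\eta=c/L$ and $k=\lceil C\bar\kappa L^2/\eta^2\rceil$. Draw $x^a\sim\pi_a$ independently for each $a\in\mathcal C$. Let $\mathcal C'$ consist of all fields

$$W^\top x^a+(2-\eta)v,$$

where $v$ ranges over the estimates of products $W^\top z$ listed in Lemma 3.4. The size bound follows.

*A pair of labelings.* Draw $(x,y)\sim p$ independently of the $x^a$. Let $a(y)$ attain the minimum in the loss, and put $x'=x^{a(y)}$. As in the duplicate variable method of Ginibre (1970), write

$$\bar x=\tfrac12(x+x'),\qquad w=\tfrac12|x-x'|,\qquad x=\bar x+w\circ\epsilon .$$

Where $w_i=0$, let $\epsilon_i$ be an independent uniform sign. Given $(y,\bar x,w)$, the signs $\epsilon_i$ are independent. Call their means $\zeta_i$.

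Given $y$, the pair $(x,x')$ has law $\pi_{Wy}\otimes\pi_{a(y)}$. Its divergence from $\pi_{Wy}\otimes\pi_{Wy}$ has expectation $\alpha$. Under the latter law, the signs are uniform given $(\bar x,w)$. By the chain rule, the two laws of $(\bar x,w)$ have expected divergence at most $\alpha$. Together with Pinsker's inequality, the chain rule also gives $\mathbb E\|\zeta\|^2\le2\alpha$.

*Two bounds on the log-likelihood.* Let $\ell(u)=-\log\pi_{W^\top u}(y)$, a convex function of $u$. Put $x_\lambda=(1-\lambda)x+\lambda\bar x$. For fixed $\lambda$, $x$ and draws $x^a$, the point $x_\lambda$ takes at most $|\mathcal C|$ values as $y$ varies. Thus $\sum_y\exp(-\ell(x_\lambda))\le|\mathcal C|$, and Gibbs' inequality gives

$$\mathbb E\,\ell(x_\lambda)\ge\mathrm{Ent}(y\mid x)-\log|\mathcal C|. \tag{8}$$

Next let $\xi$ be any function of $(y,\bar x,w)$ with entries in $[-1,1]$. Choose $\xi$ or $-\xi$ with equal probability, draw independent signs $\tilde\epsilon$ with those means, and put $\tilde x=\bar x+w\circ\tilde\epsilon$. These signs have divergence at most $\|\xi\|^2$ from uniform signs. By the chain rule and data processing, the law $q_y$ of $\tilde x$ given $y$ satisfies

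$$\mathbb E\,\mathrm{KL}(q_y\|\pi_{Wy})\le\alpha+\mathbb E\|\xi\|^2 .$$

Bayes' rule gives $\ell(\tilde x)=-\log p(y)+\log\big(p(\tilde x)/p(\tilde x\mid y)\big)$. The last term has conditional mean at most $\mathrm{KL}(q_y\|\pi_{Wy})$. By convexity of $\ell$,

$$\tfrac12\mathbb E\big[\ell(\bar x+w\circ\xi)+\ell(\bar x-w\circ\xi)\big]\le\mathrm{Ent}(y)+\alpha+\mathbb E\|\xi\|^2. \tag{9}$$

Write $b_\lambda=W^\top x_\lambda$ and $M=\operatorname{diag}(w)W$, and define

$$\Gamma(u)=\tfrac12\big[\Lambda(b_1+u)+\Lambda(b_1-u)\big]-\Lambda(b_1),$$

$$R=\max_{|\xi_i|\le1}\big\{\Gamma(M^\top\xi)-\|\xi\|^2\big\}+\|\zeta\|^2+k .$$

The left side of (9) equals $\mathbb E[\ell(\bar x)+\Gamma(M^\top\xi)]$. Choosing the maximizing $\xi$ and using (8) with $\lambda=1$, we get

$$\mathbb ER\le\mathcal I+3\alpha+\log|\mathcal C|+k. \tag{10}$$

*Estimating the field.* Take $d,\sigma,\omega$ from Lemma 4.3. They depend only on $(y,\bar x,w)$. Let $\zeta'_i=\epsilon_i$ if $d_i>2$, and $\zeta'_i=\zeta_i$ otherwise. Then

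$$\sum_id_i\zeta_i'^2\le2\|\zeta\|^2+2\sum_i(d_i-1)\le CLR .$$

Apply Lemma 3.4 to $z=w\circ\zeta'$ with $q_i\propto d_i\zeta_i'^2$. It gives a listed $v$ whose $j$th entry is within $C\sqrt{LR/k}\,\sigma_j$ of $(M^\top\zeta')_j$, up to a negligible error.

The remainder $M^\top(\epsilon-\zeta')$ involves only indices with $d_i\le2$. Over these indices $\sum_iM_{ij}^2\le2\sigma_j^2$. By Hoeffding's inequality, outside an event of negligible probability, every entry $j$ of the remainder has magnitude at most $C\sqrt L\,\sigma_j$.

Put $f=(2-\eta)(v-M^\top\epsilon)$. Since $R\ge k$, our choice of $k$ gives $|f_j|\le\eta\omega\sigma_j$ up to a negligible error. On the exceptional event, $\Gamma(f/\eta)\le2^{O(L)}$. Hence

$$\mathbb E\,\Gamma(f/\eta)\le\mathbb ER+1. \tag{11}$$

The field $b=W^\top x'+(2-\eta)v$ belongs to $\mathcal C'$ and equals $b_\eta+f$.

*Bounding the loss.* By convexity,

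$$\begin{aligned}\mathrm{KL}(\pi_b\|\pi_{b_0})&=\Lambda(b_0)-\Lambda(b)-\nabla\Lambda(b)^\top(b_0-b)\\&\le\Lambda(b_0)+\Lambda(b_{2\eta}+2f)-2\Lambda(b_\eta+f).\end{aligned}$$

Add the last expression with $-f$ in place of $f$, which is also nonnegative. Then use

$$\Lambda(b_\eta+f)+\Lambda(b_\eta-f)\ge2\Lambda(b_\eta),\qquad\Lambda(b_{2\eta}\pm2f)\le(1-2\eta)\Lambda(b_0)+2\eta\Lambda(b_1\pm f/\eta).$$

Since $\ell(u)$ and $\Lambda(W^\top u)$ differ by an affine function, this gives

$$\mathrm{KL}(\pi_b\|\pi_{b_0})\le4\big[(1-\eta)\ell(x)+\eta\ell(\bar x)-\ell(x_\eta)\big]+4\eta\Gamma(f/\eta).$$

We have $\mathbb E\ell(x)=\mathrm{Ent}(y\mid x)$. By (8), and by (9) with $\xi=0$, the bracket has expectation at most $\eta(\mathcal I+\alpha)+\log|\mathcal C|$. With (10) and (11), it follows that $\alpha'=\mathbb E\,\alpha(\mathcal C')$ satisfies

$$\alpha'\le8\eta\mathcal I+16\eta\alpha+C\log|\mathcal C|+Ck .$$

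Finally, bound $\mathcal I$ by applying (7) to $\mathcal C'$ and taking expectations. If the constant in $\eta$ is small enough, then

$$\alpha'\le\alpha'/2+\alpha/4+C\log|\mathcal C|+C\bar\kappa L^6 ,$$

which proves the lemma. $\square$

*Proof of Theorem 4.1.* The list $\{0\}$ has loss at most $2\sum_{ij}|W_{ij}|\le2^{O(L)}$. Apply Lemma 4.4 alternately to the two sides, $O(L)$ times. The final list has logarithmic size and expected loss both $O(\bar\kappa L^7)$. Lemma 4.2 gives the upper bound on $g(W)$.

For the algorithm take $\bar\kappa=1+4G$. The lists can be generated in time $\exp(GL^{O(1)})$. Negligible errors in the draws $x^a$ are harmless, because all losses are at most $2^{O(L)}$. By Markov's inequality, the best product from Lemma 4.2 has value within $O(GL^7)$ of $\Psi$ with probability at least $1/2$. Repetition makes failure exponentially unlikely.

Use these estimates in the tree walk of Theorem 3.6, storing each one when it is first computed. This gives sampling and estimation of $e^\Psi$. For an integer valued energy, an exact sample at inverse temperature $4nL$ is a MAP labeling with probability at least $1-e^{-2nL}$. $\square$

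The dependence on $G$ is essentially optimal. Subdivide each edge of a Max-Cut instance, giving its two halves the weights $1$ and $-1$. For a graph with $O(n)$ edges, this produces a bipartite MAP problem on $O(n)$ nodes. Since $\kappa$ is at most the number of nodes, we may take $G=n\,\mathrm{polylog}\,n$. An algorithm with running time $\exp(G^{1-\varepsilon}L^{O(1)})$ would then contradict the randomized exponential time hypothesis (Impagliazzo et al., 2001).

## 5. Examples

Let $\mathrm{sr}(W)$ be the largest stable rank $\|B\|_F^2/\|B\|^2$ among the nonzero submatrices $B$ of $W$. This quantity does not depend on the temperature.

**Corollary 5.1.** *Let $W$ be a nonzero integer matrix, let $\beta\ge1$, and let $L$ refer to $\beta W$. Then*

$$\tfrac14\,\mathrm{sr}(W)\le g(\beta W)\le C\,\mathrm{sr}(W)\,L^9 .$$

*Proof.* Scaling a submatrix of $\beta W$ down to norm one shows that $\kappa(\beta W)\ge\mathrm{sr}(W)$.

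Conversely, take feasible scalings $U,U'$. Rows and columns with scale below $2^{-3L}$ contribute at most one to the squared Frobenius norm. Group the others by the dyadic size of their scale. Each of the $O(L^2)$ resulting blocks has norm at most one, and its scalings vary by a factor of at most two. It therefore contributes at most $16\,\mathrm{sr}(W)$. Now apply Theorem 4.1. $\square$

This gives a dichotomy for complete bipartite spin glasses.

**Corollary 5.2.** *Let $\mathcal W$ be a class of $\pm1$ matrices that is closed under taking submatrices and permuting rows and columns. If $\mathcal W$ omits some matrix, then $g(\beta W)=O(\log^9(2n\beta))$ for all $W\in\mathcal W$ and $\beta\ge1$. For inputs with $L=O(\log n)$, exact MAP estimation, sampling and approximation of the partition function then take randomized quasi-polynomial time. If $\mathcal W$ omits no matrix, MAP estimation is NP-hard.*

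*Proof.* If a matrix is omitted, the rows of every member of $\mathcal W$ have bounded VC dimension $d$. By Haussler (1995), the rows of any submatrix $B$ are covered by $2^{O(d)}$ Hamming balls of relative radius $1/4$. A $2^{-O(d)}$ fraction of the rows therefore have correlation at least $1/2$ with a single sign vector. This gives $\|B\|^2\ge2^{-O(d)}\|B\|_F^2/4$, so $\mathrm{sr}(W)$ is bounded.

Apply Corollary 5.1 and Theorem 4.1. For MAP estimation, first multiply the energy by $2^{O(L)}$ to make it integer valued. The last claim is the hardness of the Gale–Berlekamp game (Roth & Viswanathan, 2008). $\square$

The tractable side includes $W_{ij}=\operatorname{sign}(u_i^\top v_j)$ for arbitrary vectors in a fixed dimension. Already in the plane, such a matrix can be square with all singular values at least one. An example is $W_{ij}=1$ for $i\le j$ and $W_{ij}=-1$ otherwise. For such matrices and $\beta\ge1$, the spectral results cited in Section 1 give neither a sublinear error nor a subexponential algorithm.

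For a non-bipartite example, divide the nodes into $q$ groups. Let the weights lie in $[1,B]$ within each group, and let them be arbitrary in $[-B,B]$ between groups. Suppose $N=UJU\preceq I$ for a nonnegative diagonal $U$.

Test this inequality on the vector $(U_{ss})$ restricted to one group. It shows that the squares $U_{ss}^2$ in that group sum to at most one once the largest is removed. Also, $(I-N)^2\preceq\|I-N\|(I-N)$ shows that every row of $N$ has squared norm at most $\|N\|_F$. Hence

$$\|N\|_F^2\le q^2B^2+2q\|N\|_F ,$$

and $\rho(\beta J)\le q(B+2)$ for every $\beta>0$. For polylogarithmic $q$, $B$ and $L$, Theorem 3.6(b) finds an exact MAP labeling in quasi-polynomial time, whatever the potentials and the signs between groups.

## 6. Conclusions

If mean field has polylogarithmic error on an interaction matrix for all label sets and node potentials, then its non-convex objective can be optimized globally in quasi-polynomial time. The model can also be sampled in that time, and the same hypothesis at low temperature yields exact MAP labelings. For bipartite graphs, the largest stable rank under diagonal rescaling determines the worst-case error up to polylogarithmic factors, and the resulting exponent in the running time is optimal.

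Two questions remain open for non-bipartite graphs. We do not know whether the exponent 5 can be reduced to 1. We also have not proved the converse of Theorem 3.1, namely that $g(J)$ is at most polynomial in $\rho(J)$ and $L$.
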